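# Optimal Simulation Error for Posterior Means Given Nearly Normal Summary Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao and Hong (2014) estimate the posterior mean $E[\theta|T_n]$ by kernel regression on $m$ simulated pairs $(\theta_j,T_{nj})$, where $T_n$ summarises $n$ observations. For a scalar sample mean, the error in their theorem is at least of order $(mn)^{-2/5}$. This paper finds the minimax error when $T_n\in R^r$ satisfies a normal approximation condition, which covers sample means with exponential moments and bounded densities. The parameter lies in a $d$–dimensional cube, has a known prior density bounded above and below, and is strongly identified by the mean of $T_n$. The cumulants have smoothness $s>1$ in $\theta$, and $n^{d/(2s)+\eta}\le m\le \exp(n^a)$ for some $\eta>0$ and a small $a>0$.

For draws from the prior, the minimax error is of order
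$$\min\left\{(mn)^{-s/(2s+d)},\ (\log m/\log n)^{r/4}\,m^{-1/2}n^{(d-2)/4}\right\}.$$
For sequentially chosen draws it is of order $(\log m/\log n)^{r/4}(mn)^{-1/2}$. The two root–$m$ rates are attained by a closed–form weighted average that is asymptotically normal with no bias term. For prior draws with $s\ge d/2$ and $m=n^L$, $L>s-1+d/2$, we also find the exact optimal variance near Gaussian models. It is a step function of $L$, and the jump points are excluded.

*Key words*: Approximate Bayesian computation; double asymptotics; Hermite expansion; minimax rate; summary statistic.

*JEL Classification*: C11, C14, C15.

*Abbreviated Title*: Optimal Simulation of Bayesian Means.

## 1 Introduction

When a model can be simulated but its likelihood cannot be evaluated, a natural estimate of its parameter is the posterior mean $g(t)=E[\theta|T_n=t]$ given a summary statistic. This mean must itself be estimated from simulated pairs $(\theta_j,T_{nj})$, $1\le j\le m$. We ask how accurately that can be done.

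The literature has developed in three stages. The first holds $n$ fixed and treats the problem as nonparametric smoothing; see Beaumont, Zhang and Balding (2002), Blum (2010), and Biau, Cérou and Guyader (2015). The rates deteriorate with the dimension $r$ of $T_n$. For rejection sampling, Barber, Voss and Webster (2015) obtain $m^{-2/(4+r)}$.

The second stage lets $m$ and $n$ grow together. Theorem 4.1 of Gao and Hong (2014) shows that a kernel estimate with bandwidth $h$ is asymptotically normal after a bias of order $h^2$ is removed. For a scalar sample mean, its standard deviation is of order $(mnh)^{-1/2}$, and its conditions require $nh^2\to0$ and $mnh^5=O(1)$. The error is therefore at least of order
$$\max\{(mn)^{-2/5},\ m^{-1/2}n^{-1/4}\}.\tag{1.1}$$
Creel, Gao, Hong and Kristensen (2015) extend the method to local polynomials and overidentified models.

The third stage includes Li and Fearnhead (2018a, b), Frazier *et al* (2018) and Frazier *et al* (2024). It gives conditions under which simulation–based posteriors are correct to first order, that is, on the scale $n^{-1/2}$. To our knowledge, the smallest attainable error in $g(t)$ has not been determined.

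This paper determines it under Assumptions 2.1–2.4 below. These require a nearly normal summary, a strongly identified parameter in a cube, cumulants of smoothness $s>1$, and $n^{d/(2s)+\eta}\le m\le\exp(n^a)$. Write
$$L=\frac{\log m}{\log n},\qquad R_{mn}=\min\left\{(mn)^{-\frac{s}{2s+d}},\ \frac{L^{r/4}n^{(d-2)/4}}{\sqrt m}\right\},\qquad R^*_{mn}=\frac{L^{r/4}}{\sqrt{mn}}.$$
The findings are as follows:

a) the minimax error from prior draws is of order $R_{mn}$, so that for $d=r=1$, $s=2$ and polynomial $m$, the maximum in (1.1) is replaced by a minimum;

b) the minimax error over all sequential simulation designs is of order $R^*_{mn}$, which for polynomial $m$ is the accuracy of $m$ exact posterior draws;

c) the root–$m$ rates come with a studentised central limit theorem that has no bias term, for every fixed $r\ge d$; and

d) for prior draws with $s\ge d/2$ and $m=n^L$, $L>s-1+d/2$, the optimal variance near Gaussian models is found exactly, except at a discrete set of values of $L$.

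The first term of $R_{mn}$ is the rate of Stone (1980) for regression with noise variance $1/n$. The main new fact is that this rate ceases to be a barrier at $m=n^{s-1+d/2}$. The gain uses the near normality of $T_n$, which Gao and Hong do not assume.

Several ingredients are borrowed. The starting point is the synthetic likelihood of Wood (2010), with summaries regressed on parameters as in Leuenberger and Wegmann (2010). Fasiolo *et al* (2018) correct the synthetic likelihood by a saddlepoint method. We use a Hermite correction, a device familiar from Gallant and Nychka (1987) and Aït-Sahalia (2002). Root–$m$ estimation of the density of a sum is known when the summands are observed (Frees 1994; Schick and Wefelmeyer 2004), whereas here only their mean is recorded. For normal mixtures, the optimal rate carries a power of $\log m$ (Kim 2014). The factor here is a power of $\log m/\log n$, which is bounded for polynomial $m$.

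Section 2 gives the model and the basic construction. Section 3 presents the estimates, and Section 4 the lower bounds. Section 5 concludes, and Section 6 contains the proofs.

## 2 Models and Estimation Methods

### 2.1 Examples and motivation

Let $\theta\in\Theta=[0,1]^d$ have a known prior density $\pi$, and let $T_n\in R^r$ have the continuous density $f_n(\cdot|\theta)$. The observed value $t=t_n$ is treated as nonrandom. The target is
$$g=\frac{\int\theta f_n(t|\theta)\pi(\theta)d\theta}{\int f_n(t|\theta)\pi(\theta)d\theta}.$$
One simulation at $\theta_j$ returns one draw $T_{nj}$ from $f_n(\cdot|\theta_j)$. Put
$$\mu(\theta)=E[T_n|\theta],\qquad \xi=\sqrt n\,(T_n-\mu(\theta)),\qquad \Sigma(\theta)=\mathrm{Var}[\xi|\theta].$$

**Example 2.1**: Let $T_n=n^{-1}\sum_{i=1}^nY_i$, with $Y_i$ i.i.d. given $\theta$. Suppose that, uniformly in $\theta$, $Ee^{c|Y_1|}\le C$, $\mathrm{Var}[Y_1]\ge cI$, and the sum of some fixed number of the $Y_i$ has a density bounded by $C$.

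In this example the cumulants of $\xi$ of order $l$ are $O(n^{1-l/2})$. Only about $L$ orders can therefore matter at accuracy $m^{-1/2}$. This suggests replacing a shrinking bandwidth by a polynomial kernel of degree proportional to $L$.

### 2.2 Assumptions

Let $\|\cdot\|_{C^s}$ be the Hölder norm on $\Theta$. It bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, of exponent $s+1-\lceil s\rceil$, of the highest ones. Limits are taken as $n\to\infty$ with $m=m(n)$. The model may change with $n$ while $d,r,s$ and the constants below stay fixed, so the results are uniform over models.

**Assumption 2.1**: (i) $c_0\le\pi\le C_0$ on $\Theta$.

(ii) For some $s>1$, $\|\mu\|_{C^s}+\|\Sigma\|_{C^s}\le C_0$. In addition, $\Sigma\ge c_0I$.

(iii) Some $\theta_0$ at distance at least $c_0$ from the boundary of $\Theta$ satisfies $|t-\mu(\theta_0)|\le C_0n^{-1/2}$ and $|\mu(\theta)-\mu(\theta_0)|\ge c_0|\theta-\theta_0|$ for all $\theta$.

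**Assumption 2.2**: For all $\theta$ and all large $n$:

(i) for complex $u$ with $|u|\le n^{1/6}$, $E[e^{u^\top\xi}|\theta]$ exists and $\big|E[e^{u^\top\xi}|\theta]\,e^{-u^\top\Sigma(\theta)u/2}\big|\le C_0$;

(ii) $\int_{|u|\ge v}|E[e^{iu^\top\xi}|\theta]|\,du\le C_0e^{-c_0v^2}$ for $0\le v\le n^{1/6}$.

**Assumption 2.3**: Each cumulant of $\xi$ of order $l\ge3$ has $C^s$ norm at most $C_l\,n^{1-l/2}$.

**Assumption 2.4**: For some $\eta>0$, $n^{d/(2s)+\eta}\le m\le\exp(n^a)$, where
$$a=\min\left\{\frac{\eta}{12+6d},\ \frac{s-1}{12},\ \frac1{12s}\right\}.$$

If the data are generated at $\theta_0$, the condition on $t$ holds with probability arbitrarily close to one when $C_0$ is large. Lemma 6.2 verifies Assumption 2.2 for Example 2.1. In that example, Assumption 2.3 holds whenever each moment of $Y_1$ has bounded $C^s$ norm.

For polynomial $m$, Remark 6.1 shows that Assumption 2.2 may be replaced by Edgeworth expansions of all orders. Regarding Assumption 2.4, note that at $m=n^{d/(2s)}$ the rate $R_{mn}$ is of the order of the posterior standard deviation, $n^{-1/2}$.

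### 2.3 Estimation based on simulation

A *cell regression* of degree $\kappa$ and side $h$ is computed as follows. Round $h$ down to a power of two, cut $\Theta$ into cubes of that side, and fit a polynomial of degree $\kappa$ by least squares in each cube.

Let $\phi$ be the $N(0,I_r)$ density, and let $H_\alpha$ be the Hermite polynomials orthonormal in $L^2(\phi)$. All our estimates begin with three steps.

- **Step 1**: Put $h_0=n^{-(1/2+3a)/s}$ and simulate $m_0=\lceil n^{6a}h_0^{-d}\rceil$ pairs from the prior. Let $\widetilde\mu$ be the cell regression of $T_{nj}$ on $\theta_j$ of degree $\lceil s\rceil$ and side $h_0$. Let $\widetilde\Sigma$ be $n$ times the cell average of the outer products of the residuals.

- **Step 2**: With $A(\theta)=\widetilde\Sigma(\theta)^{-1/2}$, standardise the observed summary and all later simulations:
$$z(\theta)=\sqrt n\,A(\theta)(t-\widetilde\mu(\theta)),\qquad Z_j=\sqrt n\,A(\theta_j)(T_{nj}-\widetilde\mu(\theta_j)).$$

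- **Step 3**: Put $k=\lceil 3(d+1+L)/a\rceil$ and $K_k(z,y)=\sum_{|\alpha|\le k}H_\alpha(z)H_\alpha(y)$.

Assumption 2.4 gives $m_0=o(m)$ and $k\asymp L$. Estimates are defined arbitrarily when an inverse does not exist, an event whose probability tends to zero.

## 3 Estimation Based on Summary Statistics

### 3.1 Direct sampling and importance sampling

Draw the remaining $m-m_0$ parameters independently from the density proportional to $\pi(\theta)e^{-\beta|z(\theta)|^2}$. We consider two cases:

- **Direct sampling**: $\beta=0$, with effective size $M=mn^{-d/2}$.
- **Importance sampling**: $\beta=1/4$, with effective size $M=m$.

Drawing from the second density requires no simulation of the model. With $z_j=z(\theta_j)$ and sums over $j>m_0$, define
$$W_j=e^{\beta|z_j|^2}\det A(\theta_j)\,\phi(z_j)K_k(z_j,Z_j),$$
$$\widehat g_1=\frac{\sum_jW_j\theta_j}{\sum_jW_j},\qquad \widehat V=\frac{\sum_jW_j^2(\theta_j-\widehat g_1)(\theta_j-\widehat g_1)^\top}{(\sum_jW_j)^2}.$$
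The following theorem is proved in Section 6.2.

**Theorem 3.1**: *Let Assumptions 2.1, 2.2 and 2.4 hold. For direct sampling, suppose also that $m\ge n^{d/2+\eta'}$ for some $\eta'>0$. Then*
$$\widehat V^{-1/2}(\widehat g_1-g)\to_D N(0,I_d).$$
*With probability tending to one, the eigenvalues of $\widehat V$ lie between two positive constant multiples of $L^{r/2}/(nM)$.*

The centring is the exact posterior mean. Under direct sampling, $\widehat g_1$ uses the same simulated pairs as the estimate of Gao and Hong, and only the weights differ.

### 3.2 Estimation based on smoothing

In Sections 3.2 and 3.3 all draws come from the prior and $m$ is polynomial in $n$, so that $k$ is bounded. We compute with formal series $S=\sum_{|\alpha|\le k}S_\alpha u^\alpha/\sqrt{\alpha!}$, dropping terms of degree above $k$. If the constant term is one, then $1/S$ and $\log S$ are finite sums. Define
$$\Lambda_\theta(S)=\det A(\theta)\,\phi(z(\theta))\sum_{|\alpha|\le k}S_\alpha H_\alpha(z(\theta)).$$

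Let $S_j$ be the series with coefficients $H_\alpha(Z_j)$. Let $\widehat B_\theta$ be the coefficientwise cell regression of $S_j$ on $\theta_j$, $j>m_0$, of degree $(k+1)\lceil s\rceil$ and side $h=(mn)^{-1/(2s+d)}$. Put
$$\widehat g_2=\frac{\int\theta\,\Lambda_\theta(\widehat B_\theta)\pi(\theta)d\theta}{\int\Lambda_\theta(\widehat B_\theta)\pi(\theta)d\theta}.$$
The following theorem is proved in Section 6.3.

**Theorem 3.2**: *Let Assumptions 2.1–2.4 hold and let $L$ be bounded. Then $\widehat g_2-g=O_P\big((mn)^{-s/(2s+d)}\big)$.*

Using $\widehat g_2$ for $m\le n^{s-1+d/2}$ and $\widehat g_1$ for larger $m$ gives the error $O_P(R_{mn})$ from prior draws. Importance sampling gives $O_P(R^*_{mn})$.

### 3.3 Efficient estimation

Suppose that $L\to L_\infty<\infty$ and that, for some integer $k_*\ge1$,
$$k_*<L_\infty-\frac d2-s+2<k_*+1.\tag{3.1}$$
Cumulants of order above $k_*$ vary so little that they can be learned from draws outside the posterior region. We therefore smooth these and correct only the lower orders by averaging. The construction combines a one–step correction (Bickel *et al* 1993) with regression on debiased responses, as in Kennedy (2023).

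For a series $S$, let $S^-$ be its terms of degree $1,\dots,k_*$ and $S^+$ its terms of higher degree. Compute $\widehat B$ from $\lfloor m/\log n\rfloor$ of the pairs. For the remaining $m_1\sim m$ pairs, put $D_j=S_j/\widehat B_{\theta_j}-1$.

Let $\widehat C_\theta$ be the cell regression of $(\log\widehat B_{\theta_j}+D_j)^+$ on $\theta_j$, of degree $\lceil s\rceil$ and side $h_1=n^{-1/2}\log n$. Put $\widehat R_\theta=\widehat C_\theta-(\log\widehat B_\theta)^+$ and
$$\widehat I(\psi)=\int\psi(\theta)\Lambda_\theta\big(\widehat B_\theta(1+\widehat R_\theta)\big)\pi(\theta)d\theta+\frac1{m_1}\sum_j\psi(\theta_j)\Lambda_{\theta_j}(\widehat B_{\theta_j}D_j^-).$$
The estimate is $\widehat g_3=\widehat I(\theta)/\widehat I(1)$.

To state its variance, let
$$z^0=\sqrt n\,\Sigma^{-1/2}(t-\mu),\quad \ell^0=\frac{\phi(z^0)}{\sqrt{\det\Sigma}},\quad p^0=\int\ell^0\pi,\quad g^0=\frac1{p^0}\int\theta\,\ell^0\pi,$$
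$$V_l=\frac1{m(p^0)^2}\int(\theta-g^0)(\theta-g^0)^\top(\ell^0)^2\{K_l(z^0,z^0)-1\}\,\pi\,d\theta,\qquad l\ge1.$$
The following theorem is proved in Section 6.4.

**Theorem 3.3**: *Let Assumptions 2.1–2.4 and condition (3.1) hold, and let $s\ge d/2$. Then*
$$V_{k_*}^{-1/2}(\widehat g_3-g)\to_D N(0,I_d).$$

## 4 Lower Bounds

Fix any $(\pi,\mu,\Sigma,t)$ satisfying Assumption 2.1. Let $\mathcal N_\delta$ consist of the models in which $T_n$ is the mean of $Y_i=\mu(\theta)+\Sigma(\theta)^{1/2}\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. with density $\phi(y)(1+v_\theta(y))$ and
$$\sup_y\|\theta\mapsto v_\theta(y)\|_{C^s}\le\delta,\qquad \sup_\theta|E[\varepsilon_1|\theta]|\le\delta n^{-1/2}.$$
For small $\delta$, these are instances of Example 2.1, and they satisfy Assumptions 2.1–2.3 with common constants. Below, $g$ is the posterior mean in the model that generates the simulations. The infima run over all estimates based on $m$ simulated pairs. Both theorems are proved in Section 6.5.

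**Theorem 4.1**: *Let Assumption 2.4 hold and fix $\delta>0$. There is $c>0$ such that, for all large $n$:*

*(i) if the $\theta_j$ are drawn from the prior, then $\inf_{\widehat g}\sup_{\mathcal N_\delta}P(|\widehat g-g|\ge cR_{mn})\ge1/3$;*

*(ii) if each $\theta_j$ is chosen by any randomised rule based on the earlier pairs, then $\inf_{\widehat g}\sup_{\mathcal N_\delta}P(|\widehat g-g|\ge cR^*_{mn})\ge1/3$.*

**Theorem 4.2**: *Let (3.1) hold, let the $\theta_j$ be drawn from the prior, and fix $\delta>0$ and a unit vector $e$. Let $w\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Then*
$$\liminf_{n\to\infty}\ \inf_{\widehat g}\ \sup_{\mathcal N_\delta}E\,w\left(\frac{e^\top(\widehat g-g)}{\sqrt{e^\top V_{k_*}e}}\right)\ge E\,w(N(0,1)).$$

Within $\mathcal N_\delta$, the function $z^0$ changes by $O(\delta)(1+|z^0|)$, so $V_{k_*}$ changes by a factor $1+O(\delta)$. When $s\ge d/2$, the estimate $\widehat g_3$ thus attains the bound of Theorem 4.2 as $\delta\to0$.

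**Example 4.1**: Take $d=r=1$, $s=2$, $\mu(\theta)=\theta$, $\Sigma=1$, a uniform prior and $t=1/2$. Then
$$V_l\sim\frac1{m\sqrt n}\int x^2\phi^2(x)\{K_l(x,x)-1\}dx.$$
The average of the prior draws weighted by the exact likelihood, denoted $g_{am}$ by Gao and Hong, has asymptotic variance $(m\sqrt n)^{-1}\int x^2\phi^2(x)dx$. The two compare as follows.

| $L_\infty$ | $(3/2,\,5/2)$ | $(5/2,\,7/2)$ | $(7/2,\,9/2)$ |
|---|---|---|---|
| optimal variance divided by that of $g_{am}$ | $3/2$ | $19/8$ | $49/16$ |

## 5 Conclusions and Discussions

Under Assumptions 2.1–2.4, the posterior mean can be simulated at a root–$m$ rate for every polynomial budget beyond $n^{s-1+d/2}$. The dimension of the summary enters the rate only through $(\log m/\log n)^{r/4}$, and this factor cannot be removed.

The results are asymptotic, with $d$ and $r$ fixed. The degree $k$ was chosen for the proofs, and no finite–sample claim is made. The exact constant remains open for $s<d/2$, at the jump points of (3.1), for super–polynomial $m$, and for sequential designs. Adaptation to unknown $s$ and weak identification are also not treated.

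## 6 Appendix

Throughout, $c$ and $C$ are positive constants that do not depend on $m$ or $n$. We write $\|\cdot\|$ for the norm of $L^2(\phi)$, and use the following standard facts (see Janson 1997). For a polynomial $P$ of degree at most $l$,
$$\int PH_\alpha\phi=\frac{\int(\partial^\alpha P)\phi}{\sqrt{\alpha!}},\qquad\|\partial_iP\|\le\sqrt l\,\|P\|,\qquad\int P^4\phi\le9^l\|P\|^4.\tag{6.1}$$
The generating function is $e^{u^\top y-u^\top u/2}=\sum_\alpha H_\alpha(y)u^\alpha/\sqrt{\alpha!}$. For $0\le\rho<1$, Mehler's formula gives
$$\mathcal M(\rho):=\sum_\alpha\rho^{|\alpha|}H_\alpha(z)^2=(1-\rho^2)^{-r/2}\exp\left(\frac{\rho|z|^2}{1+\rho}\right).\tag{6.2}$$

### 6.1 Lemmas

**Lemma 6.1**: For $l\ge1$, $K_l(z,z)\le Cl^{r/2}e^{|z|^2/2}$. On each bounded set of $z$, $K_l(z,z)\ge cl^{r/2}$.

*Proof*: The upper bound follows from $K_l(z,z)\le e\,\mathcal M(e^{-1/l})$. For the lower bound, take $\rho=e^{-G/l}$. The terms of $\mathcal M(\rho)$ with $|\alpha|>l$ sum to at most
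$$e^{-G/2}\mathcal M(\sqrt\rho)\le e^{-G/2}2^{r/2}e^{|z|^2/2}\mathcal M(\rho).$$
For a large constant $G$, it follows that $K_l(z,z)\ge\mathcal M(\rho)/2\ge(2G/l)^{-r/2}/2$. ∎

**Lemma 6.2**: Example 2.1 satisfies Assumption 2.2.

*Proof*: On a fixed complex ball, the cumulant generating function of $Y_1-\mu$ is $u^\top\Sigma u/2+O(|u|^3)$. This gives part (i). It also shows that the characteristic function $\varphi$ of $Y_1$ satisfies $|\varphi(u)|\le e^{-c|u|^2}$ for $|u|\le c_1$.

Let the sum of $j_0$ terms have a bounded density, and let $U$ be the difference of two independent copies of that sum. Then $|\varphi(u)|^{2j_0}=E\cos(u^\top U)$, which has a bounded integral by Plancherel's theorem. A fixed ball carries half the mass of $U$. Within it, the points $y$ with $u^\top y$ within $b$ of a maximum of the cosine have volume $O(b)$, uniformly in $|u|\ge c_1$. Hence $|\varphi(u)|\le e^{-c}$ for such $u$.

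The integral in part (ii) is therefore at most $\int_{|u|\ge v}e^{-c|u|^2}du+Cn^{r/2}e^{-cn}$, which gives the claim. ∎

**Lemma 6.3**: Let $(\theta_j,y_j)$, $j\le N$, be i.i.d. with $\theta_j\sim\pi$, where $N\le n^C$ and $Nh^d\ge n^c$. Let the conditional central moments of $y_j$ of each order be bounded. Suppose that $|E[y_j|\theta_j]-F(\theta_j)|\le b$, and that on each cell $F$ is within $b$ of a polynomial of bounded degree $\kappa$. Put $b'=b+(Nh^d)^{-1/2}$.

Then, with probability tending to one, the cell regression $\widehat F$ of degree $\kappa$ and side $h$ satisfies
$$E\Big[\sup_Q|\widehat F-F|^J\,\Big|\,\theta_1,\dots,\theta_N\Big]\le C_Jb'^J$$
for every cell $Q$ and every $J\ge2$. Moreover, $P(\sup_\Theta|\widehat F-F|>n^\iota b')\to0$ for each $\iota>0$.

*Proof*: Rescale a cell to the unit cube, and let $U_j$ be the vector of monomials at $\theta_j$. The matrix $(Nh^d)^{-1}\sum_{\theta_j\in Q}U_jU_j^\top$ has expectation between $cI$ and $CI$. By Bernstein's inequality and a union bound, the matrices themselves satisfy such bounds in all cells with probability tending to one.

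On this event the fit reproduces polynomials and has weights with bounded absolute sum, so its bias is $O(b)$. Its noise is at most a constant times
$$(Nh^d)^{-1}\Big|\sum_{\theta_j\in Q}U_j(y_j-E[y_j|\theta_j])\Big|.$$
The Marcinkiewicz–Zygmund inequality gives the moment bound. Markov's inequality with large $J$ and a union bound give the last claim. ∎

**Lemma 6.4**: With probability tending to one, $\sup_\Theta\{\sqrt n|\widetilde\mu-\mu|+|\widetilde\Sigma-\Sigma|\}\le n^{-2a}$.

*Proof*: We have $\sqrt nh_0^s=n^{-3a}$, $m_0h_0^d\asymp n^{6a}$ and $h_0\le n^{-6a}$. Apply Lemma 6.3 with $\iota=a/2$, first to $\sqrt nT_{nj}$ and then, with degree zero, to $\xi_j\xi_j^\top$. Both errors are $O(n^{-5a/2})$. Replacing $\xi_j$ by the scaled residual changes the second fit by $O(n^{-5a/2})$, because the cell averages of $|\xi_j|^2$ are bounded. ∎

Until the end of Section 6.4, we condition on a pilot satisfying Lemma 6.4. Let $q_\theta$ be the density of $Z_j$ given $\theta_j=\theta$. Put $B_\alpha(\theta)=E[H_\alpha(Z_j)|\theta_j=\theta]$ and $\Delta=\sqrt n(\mu-\widetilde\mu)$, so that $Z_j=A(\xi_j+\Delta)$.

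**Lemma 6.5**: Uniformly in $\theta$, $|B_\alpha|\le C\sqrt{\alpha!}\,n^{-a|\alpha|}$. For large $n$, $1\le l\le Cn^a$ and every polynomial $P$ of degree at most $l$,
$$\sup_y\Big|q_\theta(y)-\phi(y)\sum_{|\alpha|\le l}B_\alpha H_\alpha(y)\Big|\le n^{-al/3},\tag{6.3}$$
$$\int P^2q_\theta=(1+O(n^{-a/2}))\|P\|^2,\qquad\int P^4q_\theta\le C9^l\|P\|^4.\tag{6.4}$$

*Proof*: The function $B(u)=E\,e^{u^\top Z_j-u^\top u/2}=\sum_\alpha B_\alpha u^\alpha/\sqrt{\alpha!}$ equals
$$\exp\{u^\top A\Delta+u^\top(A\Sigma A-I)u/2\}\cdot E[e^{(Au)^\top\xi}]\,e^{-(Au)^\top\Sigma Au/2}.$$
By Lemma 6.4 and Assumption 2.2(i), it is bounded on the polydisc of radius $\varrho=n^a$. Cauchy's estimates give the bound on $B_\alpha$. They also bound the homogeneous part of degree $j$ by $C(|u|/\varrho)^j$.

The two functions in (6.3) have Fourier transforms $e^{-|u|^2/2}B(iu)$ and $e^{-|u|^2/2}B_{\le l}(iu)$, where $B_{\le l}$ is the Taylor polynomial. The quantity $C(2|u|/\varrho)^l$ bounds $|B-B_{\le l}|$ for $|u|\le\varrho/2$, and bounds $|B_{\le l}|$ for $|u|>\varrho/2$. By Fourier inversion and Assumption 2.2(ii), the left side of (6.3) is at most
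$$C\int e^{-|u|^2/2}(2|u|/\varrho)^ldu+Ce^{-c\varrho^2}\le(C\sqrt l/\varrho)^l\le n^{-al/3}.$$

Next, (6.1) gives $\int P^2q_\theta=\sum_\alpha(B_\alpha/\sqrt{\alpha!})\int\partial^\alpha(P^2)\phi$. By Leibniz's rule, the last integral is at most $(2\sqrt l)^{|\alpha|}\|P\|^2$ in absolute value. The terms with $\alpha\ne0$ therefore sum to $O(\sqrt l/\varrho)\|P\|^2$. Applying this result to $P^2$ and using (6.1) gives the fourth moment. ∎

We record some consequences. Put
$$\ell(\theta)=n^{-r/2}f_n(t|\theta)=\det A\;q_\theta(z),\qquad p=\int\ell\pi,\qquad x=\sqrt n(\theta-g).$$
Assumption 2.1 and Lemma 6.4 give
$$c\sqrt n|\theta-\theta_0|-C\le|z|\le C\sqrt n|\theta-\theta_0|+C,\qquad|z-z^0|\le Cn^{-2a}(1+|z|).$$
Lemma 6.5 with a large fixed $l$ gives $|\ell-\det A\,\phi(z)|\le Cn^{-a}e^{-|z|^2/3}+Cn^{-d-1}$. Integrating, we obtain
$$p\sim p^0\asymp n^{-d/2},\qquad\sqrt n|g-\theta_0|\le C,\qquad\sqrt n|g-g^0|\to0,\tag{6.5}$$
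$$\int(1+|x|)^je^{-b|z|^2}\pi\asymp p\quad\text{for fixed }j\ge0,\ b>0.\tag{6.6}$$

There is a cube of side $n^{-1/2}$ on which $1\le|z|\le C$. On it, $K_l(z,z)-1\ge\max\{|z|^2,cl^{r/2}-1\}\ge c'l^{r/2}$. Together with Lemma 6.1 and (6.6), this gives, for $\beta\in\{0,1/4\}$ and uniformly in $l\ge1$,
$$\int xx^\top e^{\beta|z|^2}\phi(z)^2\{K_l(z,z)-1\}\pi\asymp l^{r/2}p\,I_d.\tag{6.7}$$
The same holds without the term $-1$, and with $(z^0,g^0)$ in place of $(z,g)$. In particular, $V_l\asymp l^{r/2}n^{d/2-1}m^{-1}I_d$.

**Remark 6.1**: Suppose that $m$ is polynomial in $n$. In place of Assumption 2.2, suppose that for each $J$, uniformly in $\theta$:

- $E[|\xi|^J|\theta]$ is bounded; and
- the density of $\xi$ is uniformly within $O(n^{-J})$ of the $N(0,\Sigma)$ density times $1+Q$, where $Q$ is a polynomial of bounded degree with coefficients $O(n^{-1/2})$.

Then Theorems 3.1–3.3 hold with $k$ a sufficiently large constant.

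To see this, note that Lemma 6.4 uses only moments. Taylor expansion in $A\Delta$ and $A\Sigma A-I$ gives $q_\theta=\phi(1+\widetilde Q)+O(n^{-J})$, where $\widetilde Q$ has degree at most some $k_J$ and coefficients $O(n^{-a})$. Splitting integrals at a small power of $n$ shows that each fixed moment of the remainder is $O(n^{-J/2})$. For fixed $l\ge k_J$, the left side of (6.3) is thus $O(n^{-J/2})$. Also $B_\alpha=O(n^{-a})$ for fixed $\alpha\ne0$, which gives (6.4) for fixed $l$. The proofs below use nothing else from Assumption 2.2.

### 6.2 Proof of Theorem 3.1

Let $N_\beta=\int e^{-\beta|z|^2}\pi$, $\omega_j=N_\beta W_j/p$, $x_j=x(\theta_j)$ and $m'=m-m_0$. Then $mp/N_\beta\asymp M\ge m^c$, and
$$\sqrt n(\widehat g_1-g)=\sum_j\omega_jx_j\Big/\sum_j\omega_j.$$
By the choice of $k$, the bound in (6.3) is at most $n^{-d-1}m^{-1}$. Since $\int x\ell\pi=0$ and $|x|\le C\sqrt n$,
$$E\omega_j=1+O(m^{-1}),\qquad E[\omega_jx_j]=O(m^{-1}).\tag{6.8}$$

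We have $\|K_k(z,\cdot)\|^2=K_k(z,z)$. For $F\ge0$, equation (6.4) therefore gives
$$E[\omega_j^2F(\theta_j)]=(1+o(1))\frac{N_\beta}{p^2}\int Fe^{\beta|z|^2}(\det A)^2\phi(z)^2K_k(z,z)\pi.$$
By (6.6) and (6.7),
$$\Omega:=\frac{E[\omega_j^2x_jx_j^\top]}{m'}\asymp\frac{k^{r/2}}MI_d,\qquad\frac{E[\omega_j^2(1+|x_j|^2)]}{m'}\le\frac{Ck^{r/2}}M\to0.\tag{6.9}$$
Similarly, since $3\beta<1$,
$$\frac{E|\omega_jx_j|^4}{m'^3}\le\frac{C9^kk^rN_\beta^3}{m^3p^4}\int|x|^4e^{(3\beta-1)|z|^2}\pi\le\frac{C9^k}{M}\left(\frac{k^{r/2}}M\right)^2.\tag{6.10}$$

Now $9^k=m^{o(1)}$, so $9^k/M\to0$. Lyapunov's theorem and (6.8) give $\Omega^{-1/2}m'^{-1}\sum_j\omega_jx_j\to_DN(0,I_d)$. Equations (6.8) and (6.9) give $m'^{-1}\sum_j\omega_j\to_P1$.

By (6.10) and Chebyshev's inequality, $m'^{-2}\sum_j\omega_j^2x_jx_j^\top=\Omega+o_P(k^{r/2}/M)$. Replacing $g$ by $\widehat g_1$ shifts every $x_j$ by the same $o_P(1)$ vector, which is negligible by (6.9). Hence $n\widehat V=\Omega+o_P(k^{r/2}/M)$, and both claims follow. ∎

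### 6.3 Proof of Theorem 3.2

Put $\epsilon=\sqrt nh^s=(mh^d)^{-1/2}$. Assumption 2.4 gives $\epsilon\le n^{-6a}$. Hence $h\le h_0$, and each new cell lies within a pilot cell.

On a new cell, $A$ is constant. The function $\Delta$ is bounded and within $O(\epsilon)$ of a polynomial of degree $\lceil s\rceil$. The same holds for each moment of $\xi$, by Assumptions 2.1(ii) and 2.3. Now $B_\alpha=E[H_\alpha(A(\xi+\Delta))|\theta]$ is a linear combination of products of one such moment and at most $k$ coordinates of $\Delta$. It is therefore within $O(\epsilon)$ of a polynomial of degree $(k+1)\lceil s\rceil$.

Let $B_\theta$ be the truncated series with coefficients $B_\alpha(\theta)$. Lemma 6.3 applies to $\widehat B-B$ with $b'=O(\epsilon)$. With $|S|$ denoting the norm of the coefficient vector,
$$|\Lambda_\theta(S)|\le C|S|e^{-|z|^2/3},\qquad|\Lambda_\theta(B_\theta)-\ell(\theta)|\le Cn^{-d-1}m^{-1}.\tag{6.11}$$
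The conditional moment bound of Lemma 6.3 and equation (6.6) now give
$$\int(1+|x|)\,|\Lambda_\theta(\widehat B_\theta)-\ell|\,\pi=O_P(\epsilon p).$$
Since $\int x\ell\pi=0$, we obtain $\sqrt n(\widehat g_2-g)=O_P(\epsilon)$. ∎

### 6.4 Proof of Theorem 3.3

Put $\nu=L_\infty-d/2$, so that $M=n^{\nu+o(1)}$. With $\epsilon$ as in Section 6.3,
$$\epsilon^2=n^{-\frac{2s\nu+d(s-1)}{2s+d}+o(1)}.$$
The fraction exceeds $\nu/2$, because $s\ge d/2$ and $s>1$. By Section 6.3 and the last part of Lemma 6.3, we may condition on a fit with $\sup_\Theta|\widehat B-B|^2=o(M^{-1/2})$.

Put $R_\theta=B_\theta/\widehat B_\theta-1=E[D_j|\theta_j=\theta]$. Uniformly in $\theta$,
$$B=\widehat B(1+R^-+R^+),\qquad R=\log B-\log\widehat B+o(M^{-1/2}).\tag{6.12}$$

On a pilot cell, a coefficient of degree $l\ge2$ in $\log B$ is a constant plus a fixed bounded linear combination of the cumulants of $\xi$ of order $l$. Also $h_1\le h_0$ for large $n$. On each cell of side $h_1$, the series $(\log B)^+$ is therefore within
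$$Cn^{1-(k_*+1)/2}h_1^s=Cn^{-(k_*+s-1)/2}(\log n)^s=o(M^{-1/2})$$
of a polynomial in $\theta$ of degree $\lceil s\rceil$. The last step uses (3.1). Moreover, $(m_1h_1^d)^{-1/2}=o(M^{-1/2})$. By Lemma 6.3 and (6.12), the conditional mean of $|\widehat R_\theta-R_\theta^+|$ is $o(M^{-1/2})$ uniformly in $\theta$, with probability tending to one.

Put $\zeta_j=x_j\Lambda_{\theta_j}(\widehat B_{\theta_j}D_j^-)$, whose mean is $\int x\Lambda_\theta(\widehat B_\theta R_\theta^-)\pi$. Equations (6.11) and (6.12) give
$$\frac{\widehat I(x)}p=\frac1{m_1p}\sum_j(\zeta_j-E\zeta_j)+o_P(M^{-1/2}).$$
Since $\widehat B=1+o(1)$ uniformly, $|\widehat B_{\theta_j}D_j^--S_j^-|=o(1)|S_j|$. Hence, by (6.4) and (6.6),
$$E[\zeta_j\zeta_j^\top]=\int xx^\top(\det A)^2\phi(z)^2\{K_{k_*}(z,z)-1\}\pi+o(p),$$
while $|E\zeta_j|=o(p)$ and $E|\zeta_j|^4=O(p)$.

By (6.5) and the bound on $|z-z^0|$, the leading term of $\widehat I(x)/p$ has variance $nV_{k_*}+o(1/M)$. Its Lyapunov ratio is $O(1/M)$. The same argument with $1$ in place of $x$ gives $\widehat I(1)/p\to_P1$. The theorem follows from $\sqrt n(\widehat g_3-g)=\widehat I(x)/\widehat I(1)$. ∎

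### 6.5 Proofs of Theorems 4.1 and 4.2

#### 6.5.1 A lemma on sums

The alternatives must be laws of i.i.d. sums. The next lemma shows that small polynomial perturbations of the normal density can be realised, to first order, in this form. Matching moments by duality is a standard device (Lepski, Nemirovski and Spokoiny 1999). For Hermite expansions of normalised sums, see Bobkov, Chistyakov and Götze (2019).

By (6.1) and Hölder's inequality, $\|Q\|\le9^l\int|Q|\phi$ for polynomials $Q$ of degree at most $2l$. The Hahn–Banach theorem therefore provides functions $b_\alpha$, $1\le|\alpha|\le l$, such that
$$|b_\alpha|\le9^l,\qquad\int b_\alpha H_\gamma\phi=1\{\alpha=\gamma\}\quad\text{for }|\gamma|\le2l.$$
For $P=\sum_{1\le|\alpha|\le l}p_\alpha H_\alpha$, define
$$v=\sum_\alpha p_\alpha n^{|\alpha|/2-1}b_\alpha.\tag{6.13}$$
Then $\int v\phi=0$, $|\int yv\phi|\le\|P\|n^{-1/2}$ and $\sup|v|\le C^ln^{l/2-1}\|P\|$.

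**Lemma 6.6**: Let $1\le l\le n^{1/6}$, and suppose that $\epsilon\,C^ln^{\max(l-2,0)/2}\to0$ for every constant $C$. Let $q$ be the density of $n^{-1/2}\sum_{i=1}^n\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. with density $\phi(1+v)$. Then, uniformly in $\|P\|\le\epsilon$ and $y$,
$$\left|\frac{q(y)}{\phi(y)}-1-P(y)\right|\le o(1)\|P\|e^{|y|^2/10}+2^{-n}.$$

*Proof*: Let $\mathcal U_\rho$ be the Ornstein–Uhlenbeck operator, $\mathcal U_\rho H_\alpha=\rho^{|\alpha|}H_\alpha$. The Cauchy–Schwarz inequality and (6.2) give
$$|\mathcal U_{1/2}G(y)|\le Ce^{|y|^2/10}\|G\|.\tag{6.14}$$
Let $X_i$ be i.i.d. standard normal vectors and put $\overline X_j=j^{-1/2}\sum_{i\le j}X_i$. Expanding $\prod_i(1+v(X_i))$, we obtain
$$\frac q\phi=1+\sum_{j=1}^n\binom njF_j,\qquad F_j(y)=E\Big[\prod_{i\le j}v(X_i)\,\Big|\,\overline X_n=y\Big].$$

For $j=1$, we have $nF_1=P+n\,\mathcal U_{1/\sqrt n}v^>$, where $v^>$ is the part of $v$ of degree above $2l$. By (6.14), the second term is at most
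$$Ce^{|y|^2/10}n(4/n)^l\|v\|\le C^ln^{-l/2}\|P\|e^{|y|^2/10}.$$

For $2\le j\le n/4$, put $\rho=2\sqrt{j/n}$ and $G_j=E[\prod_{i\le j}v(X_i)|\overline X_j]$. The correlation between $\overline X_j$ and $\overline X_n$ is $\rho/2$, so $F_j=\mathcal U_{1/2}\mathcal U_\rho G_j$. By rotation invariance, the Ornstein–Uhlenbeck operator on $R^{jr}$ commutes with conditioning on $\overline X_j$. Hence $\|\mathcal U_\rho G_j\|\le\|\mathcal U_\rho v\|^j$. Furthermore,
$$\|\mathcal U_\rho v\|\le n^{-1}(4j)^{l/2}\|P\|+\rho^l\|v\|\le n^{-1}C^lj^{l/2}\|P\|.$$
Since $\binom nj\le(en/j)^j$, the $j$th term is at most $Ce^{|y|^2/10}(C^lj^{l/2-1}\|P\|)^j$. The bracket is at most $1/2$ for large $n$. These terms therefore sum to at most
$$C^{l}\|P\|^2e^{|y|^2/10}\sum_jj^l2^{-j}\le(Cl)^l\|P\|^2e^{|y|^2/10}.$$
Here $(Cl)^l\epsilon\to0$, because $l^l\le n^{(l-2)/2}$ for $l\ge3$.

Finally, the terms with $j>n/4$ sum to at most $2^n\sup|v|^{n/4}\le2^{-n}$. This proves the bound almost everywhere, and hence everywhere by continuity. ∎

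#### 6.5.2 Proofs of the theorems

From here on, $z,\ell,p,g$ stand for $z^0,\ell^0,p^0,g^0$, which belong to the Gaussian model $v=0$. Put $M=mn^{-d/2}$ and $x=\sqrt n\,e^\top(\theta-g)$ for a unit vector $e$.

Let $P_\theta$ be polynomials with $\sup_\theta\|P_\theta\|\le\epsilon$, where $\epsilon\ge cm^{-1/2}$ satisfies the condition of Lemma 6.6. Define $v_\theta$ by (6.13), and let $g_P$ be the resulting posterior mean. Lemma 6.1 gives $|P_\theta(z)|\le C\epsilon l^{r/4}e^{|z|^2/4}$, and $\epsilon l^{r/4}\to0$. Lemma 6.6 therefore yields
$$\sqrt n\,e^\top(g_P-g)=\frac{1+o(1)}p\int x\,\ell\,P_\theta(z)\pi+o(\epsilon).\tag{6.15}$$
It also bounds the chi–squared divergence, and so the Kullback–Leibler divergence, of one simulation at $\theta$ from its Gaussian counterpart:
$$\mathrm{KL}_\theta\le C\|P_\theta\|^2+C4^{-n}.\tag{6.16}$$
Note that $m4^{-n}\to0$.

*The least favourable direction.* Put $\sigma_l^2=e^\top V_le\asymp l^{r/2}/(nM)$ and
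$$P_\theta(y)=\frac{\tau\,x\,\ell(\theta)\{K_l(z,y)-1\}}{mp\sqrt n\,\sigma_l}.\tag{6.17}$$
The definition of $V_l$ and Lemma 6.1 give
$$m\int\|P_\theta\|^2\pi=\tau^2,\qquad\sup_\theta\|P_\theta\|\le C|\tau|M^{-1/2},\qquad\frac1p\int x\ell P_\theta(z)\pi=\tau\sqrt n\,\sigma_l.\tag{6.18}$$

We check membership in $\mathcal N_\delta$. The derivatives of $\phi H_\alpha$ of order at most $\lceil s\rceil$ are bounded by $C^le^{-|z|^2/4}$. As functions of $\sqrt n\theta$, both $x$ and $z$ have $C^s$ norm at most $C(1+|z|)$ on unit balls. Hence $\|x\ell H_\alpha(z)\|_{C^s}\le C^ln^{s/2}$, and
$$\sup_y\|\theta\mapsto v_\theta(y)\|_{C^s}\le|\tau|\,C^lM^{-1/2}n^{(l+s-2)/2}.\tag{6.19}$$
Suppose that the right side tends to zero for every $C$. Then Lemma 6.6 applies, the model lies in $\mathcal N_\delta$ for large $n$, and (6.15) gives
$$e^\top(g_P-g)=\tau\sigma_l(1+o(1)).\tag{6.20}$$

*Proof of Theorem 4.2.* Take $l=k_*$ and fix $\tau$. By (3.1), the right side of (6.19) tends to zero. The likelihood ratio of the $j$th pair is $1+\tau\Gamma_j+\rho_j$, where $\Gamma_j$ is (6.17) with $\tau=1$, evaluated at $\theta_j$ and the standardised simulation.

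Under the Gaussian model, $\Gamma_j$ and $\rho_j$ have mean zero. Equations (6.1) and (6.18) and Lemma 6.6 give
$$mE\Gamma_j^2=1,\qquad mE\Gamma_j^4=O(1/M),\qquad mE\rho_j^2\to0.$$
The log likelihood ratio is thus $\tau\sum_j\Gamma_j-\tau^2/2+o_P(1)$, with $\sum_j\Gamma_j\to_DN(0,1)$.

We use the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) in the following form. If this expansion holds and real parameters satisfy $\kappa_n(\tau)-\kappa_n(0)\to\tau$, then every sequence of estimates satisfies
$$\sup_I\liminf_n\max_{\tau\in I}E_\tau w(\widehat\kappa_n-\kappa_n(\tau))\ge Ew(N(0,1)),$$
where $I$ runs over finite sets. By (6.20), it applies to $\kappa_n(\tau)=e^\top g_P/\sigma_{k_*}$. ∎

*Proof of Theorem 4.1.* By Le Cam's two–point argument and Pinsker's inequality, it suffices to find an alternative in $\mathcal N_\delta$ with total divergence at most $1/8$ whose posterior mean is separated from $g$ by the stated order. Put $L_0=2s+d+8$.

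Suppose first that $L\ge L_0$, and use (6.17) with $l=\lfloor L/4\rfloor$. For large $n$, the right side of (6.19) is at most $|\tau|n^{-L/4+s/2+d/4}\to0$.

For part (i), take $\tau$ to be a small constant. By (6.16) and (6.18), the total divergence is at most $C\tau^2+o(1)$. By (6.20), the separation is at least $cL^{r/4}(nM)^{-1/2}\ge cR_{mn}$.

For part (ii), take $\tau=c_1n^{-d/4}$ with $c_1$ small. Then $\sup_\theta\|P_\theta\|^2\le Cc_1^2/m$. By the chain rule, the total divergence is at most $Cc_1^2+o(1)$ under every design. The separation is at least $cR^*_{mn}$.

Suppose now that $L<L_0$, and put $\omega=p^{-1}\int xz\ell\pi$. Since $s>1$,
$$z(\theta)=z(\theta_0)-\mathcal J\sqrt n(\theta-\theta_0)+o(1)$$
in posterior mean square, where $\mathcal J=\Sigma(\theta_0)^{-1/2}\dot\mu(\theta_0)$. Hence $\omega=-\mathcal J\,n\mathrm{Var}[\theta|t]\,e+o(1)$. The singular values of $\mathcal J$ are of order one by Assumption 2.1, and $n\mathrm{Var}[\theta|t]\asymp I_d$ as in (6.7). Thus $|\omega|\asymp1$.

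Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on the unit ball. For part (i), take $l=1$ and
$$P_\theta(y)=\frac{c_1}{\sqrt{mb^d}}\,\chi\Big(\frac{\theta-\theta_0}{Gb}\Big)\omega^\top y,\qquad b=\max\{(mn)^{-1/(2s+d)},\,n^{-1/2}\}.$$
Lemma 6.6 applies because $mb^d\to\infty$. Fix $G$ so large that $p^{-1}\int x\ell\chi\,\omega^\top z\,\pi\ge|\omega|^2/2$.

The $C^s$ norm of $v$ is at most $Cc_1(mnb^{2s+d})^{-1/2}\le Cc_1$, and the total divergence is at most $Cc_1^2+o(1)$. For small $c_1$, the alternative therefore meets both requirements. By (6.15), the separation is at least $c(mnb^d)^{-1/2}$, which is of order $R_{mn}$ because $L$ is bounded.

For part (ii), take $P_\theta(y)=c_1m^{-1/2}\omega^\top y$. The total divergence is at most $Cc_1^2+o(1)$ under every design. The separation is at least $c(mn)^{-1/2}$, which is of order $R^*_{mn}$. ∎
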